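# On Gaussian Bayesian Network Classifiers and Logistic Regression: Beyond Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos et al. (2005) showed that a discrete Bayesian network classifier with a perfect canonical graph is a logistic regression model. We determine how far perfectness can be relaxed when the features are linear Gaussian children of the class, with parameters that depend freely on the class. Exact equality of the two models still requires a perfect graph. Equality up to a null set, which already makes the suprema of the conditional likelihood agree, does not. It holds for a structure and all its ancestral subgraphs if and only if a certain graph on the parents of each node is a forest (two classes), a matching (three classes), or edgeless (four or more classes). Whenever the condition fails, approximating the optimal conditional log-likelihood is NP-hard on disjoint copies of some ancestral subgraph. In particular, training networks with at most two feature parents per node reduces to logistic regression for up to three classes and is NP-hard from four classes on. We also determine the in-degrees and numbers of classes for which local, non-global maxima can occur.

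**Keywords:** Bayesian classifiers, Gaussian networks, discriminative learning, logistic regression, NP-hardness

## 1. Introduction

Fitting a Bayesian network classifier by conditional likelihood is in general a non-concave problem. Roos et al. (2005) showed that for discrete variables it becomes concave after reparameterization, provided that the canonical form of the graph is *perfect*, so that any two parents of a node are adjacent. They asked whether this condition is necessary, and they left continuous predictors for future work. In this paper we study necessity for the standard continuous model, the conditional Gaussian network. Here the condition can be weakened substantially, by an amount that depends on the number of classes.

Section 2 defines the models. Throughout, the data are complete, and the class is a root and a parent of every feature. Section 3 embeds each network in a quadratic logistic regression model and shows that the two coincide exactly when the graph is perfect (Proposition 1). For training, it is enough that the network represents almost every distribution of the logistic model. We then call the structure *almost logistic*.

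Section 4 contains the main result (Theorem 1), a characterization of the structures all of whose ancestral subgraphs are almost logistic. For two or three classes these include every structure with at most two feature parents per node, whatever its treewidth. The second result (Theorem 2) is a matching lower bound: disjoint copies of *any* structure that is not almost logistic give an NP-hard training problem.

Section 5 treats local maxima in the network's own parameters (Theorem 3). Table I collects the consequences for *$k$-dependence* structures (Sahami, 1996), in which each feature has at most $k$ feature parents.

*Table I.* Gaussian $k$-dependence classifiers with $K$ classes. Positive statements hold for all structures and data, and negative ones in the worst case. A spurious maximum is a local, non-global one.

| | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| $k\le1$ | logistic; no spurious maxima | logistic; no spurious maxima | logistic; no spurious maxima |
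| $k=2$ | almost logistic; no spurious maxima | almost logistic; spurious maxima | NP-hard; spurious maxima |
| $k\ge3$ | NP-hard; spurious maxima | NP-hard; spurious maxima | NP-hard; spurious maxima |

The logistic form of Gaussian classifiers is classical (McLachlan, 1992), and the first row of Table I is the expected analogue of the discrete theory. Gaussian $k$-dependence classifiers were studied by Pérez et al. (2006). The equivalence results of Wettig et al. (2003), Roos et al. (2005), Guo et al. (2005) and Varando et al. (2015) concern discrete features and assume connected parents. We borrow from Wettig et al. and Guo et al. the idea of eliminating nodes from the bottom up. For a single Gaussian network, the precision entries of non-adjacent pairs are determined by the other entries (Ben-David and Rajaratnam, 2012). A classifier, however, sees only *differences* of precision matrices. Our contribution is to determine how much freedom this leaves.

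## 2. Gaussian Bayesian Network Classifiers

### 2.1. Preliminaries and Notation

The class variable $X_0$ takes values in $\{1,\dots,K\}$, where $K\ge2$. The features $X_1,\dots,X_M$ are real. A *structure* is a directed acyclic graph $G$ on $\{1,\dots,M\}$; the arcs from $X_0$ to all features are left implicit. We write $\mathrm{pa}(j)$ for the parents of $j$ in $G$, $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$ for its family, and $\mathrm{an}(j)$ for its proper ancestors. An *ancestral subgraph* is an induced subgraph that contains the parents of each of its nodes. This includes $G$ itself.

Two distinct nodes are *linked* if some family contains both, that is, if they are adjacent in the moral graph. Let $L(G)$ be the space of symmetric $M\times M$ matrices $A$ with $A[p,q]=0$ for all distinct unlinked $p,q$. The $j$th unit vector is denoted by $\mathbf e_j$.

### 2.2. The Conditional Model

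Given $X_0=c$ and its parents, $X_j$ is normal with mean $\beta_{jc0}+\sum_{p\in\mathrm{pa}(j)}\beta_{jcp}x_p$ and standard deviation $\sigma_{jc}>0$. The class probabilities are positive. No parameters are tied across classes. Within class $c$, the feature vector therefore has an arbitrary mean $\mu_c$ and the precision matrix

$$\Omega_c=\sum_{j=1}^M u_{jc}u_{jc}^\top,\qquad u_{jc}=\sigma_{jc}^{-1}\Big(\mathbf e_j-\sum_{p\in\mathrm{pa}(j)}\beta_{jcp}\mathbf e_p\Big). \tag{1}$$

Here $u_{jc}$ is any vector supported on $\mathrm{fa}(j)$ with positive $j$th entry. Let $\mathcal P(G)$ be the set of matrices (1). It is closed under positive scaling. It also spans $L(G)$, since its closure contains each summand of (1) separately.

Let $\mathcal M^G$ be the set of conditional distributions of $X_0$ given the features that arise in this way. For parameters $\theta$ and data $D=((c^1,x^1),\dots,(c^N,x^N))$, the conditional log-likelihood is

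$$CLL(D;\theta)=\sum_{i=1}^N\ln P(c^i\mid x^i,\theta).$$

## 3. Gaussian Networks and Logistic Regression

### 3.1. A Logistic Representation

The logistic regression model $\mathcal M_L^G$ consists of the distributions

$$P(c\mid x,f)\propto\exp f_c(x),\qquad f_c(x)=a_c+b_c^\top x-\tfrac12x^\top A_cx,\qquad A_c\in L(G). \tag{2}$$

Its log-likelihood is concave in the tuple of *scores* $f=(f_1,\dots,f_K)$. Two tuples give the same distribution exactly when they differ by a polynomial common to all classes.

A Gaussian network has the form (2) with $A_c=\Omega_c$ and $b_c=\Omega_c\mu_c$. The means make the $b_c$ arbitrary, and the class probabilities make the differences $a_c-a_1$ arbitrary. We may thus use $(u_{jc},b_c,a_c-a_1)$ as smooth coordinates for $\theta$. It follows that (2) belongs to $\mathcal M^G$ if and only if $A=(A_1,\dots,A_K)$ belongs to

$$S(G)=\{A\in L(G)^K:\ \text{for some }T\in L(G),\ A_c+T\in\mathcal P(G)\text{ for all }c\}.$$

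**Definition 1.** The structure $G$ is *almost logistic* for $K$ classes if $S(G)$ is dense in $L(G)^K$.

The set $S(G)$ is semialgebraic by the Tarski–Seidenberg theorem, so it is dense exactly when its complement has measure zero. In that case, by continuity, the suprema of the conditional likelihood over $\mathcal M^G$ and $\mathcal M_L^G$ agree for *every* data set.

### 3.2. Eliminating a Node

Let $j$ be a node without children. Let $\mathcal N$ be the undirected graph on $\mathrm{pa}(j)$ whose edges are the pairs not linked in $G-j$. The coordinates of $A\in L(G)^K$ that do not belong to $L(G-j)^K$ are

$$d_c=A_c[j,j],\qquad s_{cp}=A_c[p,j]\quad(p\in\mathrm{pa}(j)),\qquad m_{c,pq}=A_c[p,q]\quad(pq\in\mathcal N).$$

We call these the *local part* of $A$, and denote the remaining coordinates by $A'\in L(G-j)^K$. The local part is *solvable* if there are real numbers $t,t_p,t_{pq}$ such that, with $\lambda_c=d_c+t$ and $w_{cp}=s_{cp}+t_p$,

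$$\lambda_c>0\quad\text{and}\quad\lambda_c(m_{c,pq}+t_{pq})=w_{cp}w_{cq}\qquad\text{for all $c$ and all $pq\in\mathcal N$.} \tag{3}$$

If $\mathcal N$ has no edges, every local part is solvable.

**Lemma 1.** (i) The local part of every $A\in S(G)$ is solvable. (ii) For each solvable local part there is an $R\in L(G-j)^K$ such that every $A$ with this local part and with $A'-R\in S(G-j)$ lies in $S(G)$.

*Proof.* (i) Write $A_c+T=\Omega_c$. Only the rank-one term $u_{jc}u_{jc}^\top$ contributes to the local entries of $\Omega_c$. Hence the local entries of $T$ solve (3).

(ii) Take a solution of (3) and put $u_{jc}=\lambda_c^{-1/2}(\lambda_c\mathbf e_j+\sum_pw_{cp}\mathbf e_p)$. The local entries of $u_{jc}u_{jc}^\top$ are those of $A_c$ plus $t,t_p,t_{pq}$. Let $R_c$ consist of its other entries. Up to a matrix independent of $c$, the matrix $A_c$ then equals $u_{jc}u_{jc}^\top+(A'_c-R_c)$. □

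**Proposition 1.** For every $K\ge2$, we have $\mathcal M^G=\mathcal M_L^G$ if and only if $G$ is perfect.

*Proof.* If $G$ is perfect, then $\mathcal N$ is edgeless and $G-j$ is perfect. Equality follows by induction from Lemma 1(ii).

Otherwise, let $j$ be the first node in a topological order that has non-adjacent parents $p,q$. No node of $\mathrm{an}(j)$ has both $p$ and $q$ in its family. Put $A_1=\mathbf e_p\mathbf e_q^\top+\mathbf e_q\mathbf e_p^\top$ and $A_c=0$ for $c>1$, and suppose that $A_c+T=\Omega_c$ as in (1).

Visit the nodes $i\notin\mathrm{an}(j)$ in reverse topological order. Row $i$ of $\Omega_c$ does not depend on $c$. It receives contributions only from $i$ and from its children, which have already been visited. By induction, $u_{ic}$ does not depend on $c$. But then neither does $\Omega_c[p,q]$, a contradiction. □

## 4. Theoretical Results

The tuple used in the last proof is very special, since it ignores a feature altogether. We now ask what happens for typical tuples.

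### 4.1. A Condition on the Network Structure

**Definition 2.** An undirected graph is *$K$-admissible* if it is a forest when $K=2$, has maximum degree at most one when $K=3$, and has no edges when $K\ge4$.

For a node $j$ of $G$, let $\mathcal N_j$ be the graph on $\mathrm{pa}(j)$ joining those pairs that are non-adjacent in $G$ and have no common child in $\mathrm{an}(j)$. The structure $G$ is *$K$-admissible* if every $\mathcal N_j$ is.

For $K\ge4$, admissibility is the same as perfectness, as one sees by considering the first node with non-adjacent parents. For $K\le3$, every 2-dependence structure is admissible.

**Example 1.** Take $1\to3\leftarrow2$ and two classes. With $y=x_1+x_2$, node 3 can contribute $4(x_3+y)^2$ to the quadratic form of one class and $(x_3+4y)^2$ to that of the other. The difference is $3x_3^2-12y^2$. The classifier thus has an interaction between the non-adjacent features and none along the arcs. ◇

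**Example 2.** Orient the $n\times n$ grid, $n\ge2$, rightwards and downwards. This structure is admissible for $K\le3$. Since the grid has treewidth $n$, making it perfect by adding arcs forces some node to have at least $n$ parents. ◇

### 4.2. Main Result

**Theorem 1.** A structure $G$ is $K$-admissible if and only if all its ancestral subgraphs are almost logistic for $K$ classes.

The proof rests on the following lemma.

**Lemma 2.** The solvable local parts are dense among all local parts if and only if $\mathcal N$ is $K$-admissible.

*Proof.* Solvability is preserved when edges or classes are discarded. For necessity it therefore suffices to find a non-empty open set of unsolvable local parts in three cases: a cycle with $K=2$, two edges sharing a node with $K=3$, and one edge with $K=4$. Sufficiency needs proof only for $K=2,3$.

*Two classes.* Put $d=d_1-d_2$, $s_p=s_{1p}-s_{2p}$ and $m_{pq}=m_{1,pq}-m_{2,pq}$. Eliminating $t_{pq}$ from (3) leaves

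$$m_{pq}=w_{1p}w_{1q}/\lambda_1-w_{2p}w_{2q}/\lambda_2 .$$

Multiplying by $d=\lambda_1-\lambda_2$ and expanding gives

$$\rho_{pq}:=s_ps_q-d\,m_{pq}=\lambda_1\lambda_2v_pv_q,\qquad\text{where }v_p:=\frac{w_{1p}}{\lambda_1}-\frac{w_{2p}}{\lambda_2}. \tag{4}$$

The numbers $\rho_{pq}$ depend only on the local part. If $d\ne0$, the step is reversible. Moreover, for any fixed $t$ with $\lambda_1,\lambda_2>0$, each $v_p$ can then be given any value by the choice of $t_p$.

What remains is the familiar completion of a rank-one matrix (see, e.g., Király et al., 2015). If $\mathcal N$ is a forest and $d$ and all $\rho_{pq}$ are non-zero, set $v_p=1$ at one node of each tree and solve (4) along the edges. If $\mathcal N$ contains a cycle, (4) forces the product of the $\rho_{pq}$ around it to be non-negative. This fails on a non-empty open set.

*Three classes, a matching.* After a small perturbation and a relabelling of the classes, we may assume $d_1<d_2,d_3$. Put $t=\delta-d_1$, so that all $\lambda_c$ are positive for $\delta>0$. Distinct edges share no unknown except $t$. It is therefore enough to solve the equations of one edge $pq$ for *all* sufficiently small $\delta>0$.

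Substitute $t_p=\delta\alpha-s_{1p}$. The equations become

$$m_{c,pq}+t_{pq}=\alpha_c\,(s_{cq}+t_q),\qquad\alpha_1=\alpha,\qquad\alpha_c=\frac{s_{cp}-s_{1p}+\delta\alpha}{d_c-d_1+\delta}\quad(c=2,3).$$

They are smooth at $\delta=0$, where $\alpha_2$ and $\alpha_3$ do not depend on $\alpha$. By a perturbation we may assume that $\alpha_2\ne\alpha_3$ there. The equations for $c=2,3$ then determine $t_q$ and $t_{pq}$, without involving $s_{1q}$. By perturbing $s_{1q}$ we may assume that $s_{1q}+t_q\ne0$, and the equation for $c=1$ determines $\alpha$. At this solution the Jacobian determinant with respect to $(\alpha,t_q,t_{pq})$ is $\pm(s_{1q}+t_q)(\alpha_2-\alpha_3)\neq0$. The implicit function theorem gives solutions for all small $\delta$.

*Three classes, edges $pq$ and $pq'$.* The equations of $pq$ can be written as

$$t_{pq}\lambda_c-t_qw_{cp}=w_{cp}s_{cq}-\lambda_cm_{c,pq}.$$

They force the vanishing of the determinant $\Delta_q(t,t_p)$ of the $3\times3$ matrix whose $c$th row is

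$$(\lambda_c,\ \ w_{cp},\ \ w_{cp}s_{cq}-\lambda_cm_{c,pq}).$$

This polynomial has degree at most two, because the linear parts of the first two columns are parallel. It vanishes at the three points $P_c=(-d_c,-s_{cp})$, where a row is zero. The same holds for $\Delta_{q'}$. Listing values by class, take

$$(d_c)=(0,-1,-1),\quad(s_{cp})=(-1,0,-1),\quad(m_{c,pq})=(1,0,0),\quad(s_{cq'})=(0,1,0),$$

and $s_{cq}=m_{c,pq'}=0$. Then $\Delta_q=t(t-1)$ and $\Delta_{q'}=-t_p(t_p-1)$. These conics meet transversally at $P_1,P_2,P_3$ and $(0,0)$.

For all nearby local parts the four intersections persist. The quadratic parts remain coprime, so by Bézout's theorem there are no other intersections. At $P_c$ we have $\lambda_c=0$, and at the fourth point $\lambda_2$ is close to $-1$. Hence all nearby local parts are unsolvable.

*Four classes, one edge.* The equations say that $\det(B_c+U)=0$ for all $c$, where

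$$B_c=\begin{pmatrix}m_{c,pq}&s_{cp}\\ s_{cq}&d_c\end{pmatrix},\qquad U=\begin{pmatrix}t_{pq}&t_p\\ t_q&t\end{pmatrix}.$$

Subtracting the first equation from the others gives three linear equations in $U$. Take

$$B_1=I,\qquad B_2=-I,\qquad B_3=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad B_4=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

The linear system has rank three and defines the line $t=t_{pq}=0$, $t_q=-t_p$. On this line $\det(B_1+U)=1+t_p^2$. Under small perturbations the line varies continuously, and the discriminant of this quadratic stays negative. So there is no real solution. □

*Proof (of Theorem 1).* Ancestral subgraphs of an admissible structure are admissible. For one direction it thus suffices to show that an admissible $G$ is almost logistic. We use induction on $M$, the empty graph being trivial. Choose a childless node $j$. Its graph $\mathcal N$ is a subgraph of $\mathcal N_j$, so the solvable local parts are dense by Lemma 2. For each of them, Lemma 1(ii) and the induction hypothesis give a dense set of $A'$ with $A\in S(G)$. Hence $S(G)$ is dense.

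Conversely, suppose that $\mathcal N_j$ is not admissible. In the ancestral subgraph on $\mathrm{an}(j)\cup\{j\}$, the node $j$ is childless and $\mathcal N=\mathcal N_j$. By Lemmas 1(i) and 2, this subgraph is not almost logistic. □

### 4.3. A Matching Lower Bound

One might hope that some other efficient method takes over where logistic regression fails. The next theorem, proved in the Appendix, excludes this unless P = NP.

**Theorem 2.** Fix $K\ge2$ and a structure $H$ that is not almost logistic for $K$ classes. There is an $\varepsilon>0$ for which the following problem is NP-hard: given a disjoint union of copies of $H$ and $N$ complete rational data vectors, compute $\sup_\theta CLL(D;\theta)$ to within $\varepsilon N$.

Together with Theorem 1, this gives a dichotomy.

**Corollary 1.** Fix $K$ and a family of structures closed under disjoint unions and ancestral subgraphs. If all its members are $K$-admissible, the optimal conditional log-likelihood always equals that of the logistic regression (2). Otherwise it is NP-hard to approximate within $\varepsilon N$, for some $\varepsilon>0$.

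The $k$-dependence structures form such a family, and every graph on at most $k$ nodes occurs as some $\mathcal N_j$. The first alternative therefore holds exactly when $k\le1$, or when $k=2$ and $K\le3$.

## 5. Technical Issues

### 5.1. Which Parameterization?

For an admissible structure, one can fit (2), perturb the result by an arbitrarily small amount if necessary, and recover network parameters node by node as in Lemmas 1 and 2. Optimizing the network parameters directly is less safe.

**Theorem 3.** (i) Suppose that $G$ is perfect, or that $K=2$ and $G$ is a 2-dependence structure. Then for every data set, each local maximum of $\theta\mapsto CLL(D;\theta)$ is global.

(ii) Local, non-global maxima occur for some data on a 3-dependence structure with $K=2$, and on a 2-dependence structure for every $K\ge3$.

The proof is in the Appendix. Part (i) does not assert that a maximum exists. For $K=3$, part (ii) shows that an almost logistic structure can still have spurious maxima.

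### 5.2. The Role of Ancestral Subgraphs

Theorem 1 would be false if it referred to $G$ alone. Take $K=2$, roots $1,2,3$, $\mathrm{pa}(4)=\{1,2\}$ and $\mathrm{pa}(5)=\{1,2,3\}$. Then $\mathcal N_5$ is a triangle. But node 4 links 1 and 2, so eliminating node 5 first gives a path as $\mathcal N$. Lemmas 1 and 2 show that $G$ is almost logistic. It loses this property when the childless feature 4 is pruned.

## 6. Conclusions

For Gaussian features that are children of the class, perfectness characterizes exact equality with logistic regression. With two or three classes, many imperfect structures miss only a null set of the logistic model and reach the same supremum of the conditional likelihood. For families closed under disjoint unions and ancestral subgraphs, the forest and matching conditions cannot be relaxed without making training NP-hard. With four or more classes, the same is true of perfectness itself.

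We have not characterized the individual almost logistic structures, such as the one in Section 5.2. Models with tied variances, or with both discrete and continuous features, also remain to be treated.

## Appendix: Proofs

### Proof of Theorem 2

*Idea of the proof.* We find a segment whose ends lie in the closure of the model and whose interior does not. Suitable data confine each copy of $H$ near the line through this segment, so that each copy must choose a side. Further data reward pairs of copies for choosing different sides. This encodes MAX-CUT. We use the fact that, for some $\varepsilon_0>0$, it is NP-hard to approximate the maximum cut of a graph with $\ell$ edges to within $\varepsilon_0\ell$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

**Part I: a gap.** Let $C\neq L(H)^K$ be the closure of $S(H)$. Suppose that $C$ were convex in each of its $K$ components separately. It contains $\mathcal P(H)^K$, so it would contain $(\operatorname{conv}\mathcal P(H))^K$. The convex cone $\operatorname{conv}\mathcal P(H)$ spans $L(H)$ and so has an interior point $\Omega$. For any tuple $A$ and large $r$, all $A_c+r\Omega$ lie in this cone. Since $C$ is invariant under adding a common matrix, we would get $A\in C$ for every $A$, a contradiction.

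Thus $C$ is not convex in some component, say the $K$th. As $C$ is closed, there are a tuple $A$ and a non-zero $E\in L(H)$ such that

$$A(z):=(A_1,\dots,A_{K-1},A_K+zE)\ \text{ lies in $C$ for $z=0,1$ and for no $z\in(0,1)$.} \tag{5}$$

We may assume that $A_1=0$.

**Part II: data points that detect a line.** Let $g_2(x)=-\frac12x^\top Ex$. Since $H$ has more than one node, some non-zero linear form $g_1$ does not divide $g_2$. Choose $y$ with $g_1(y)\ne0$ and $g_2(y)\neq1$, and rescale $g_1$ so that $g:=g_1+g_2$ satisfies $g(y)=1$.

Let a polynomial of degree at most two vanish at all real zeros of $g$. It vanishes at $0$, so we can write it as $h_1+h_2$, with $h_i$ homogeneous of degree $i$. Whenever $g_1(x)g_2(x)\ne0$, the point $-(g_1(x)/g_2(x))\,x$ is a zero of $g$. This gives $h_1g_2=h_2g_1$ identically. Hence $g_1$ divides $h_1$, and $h_1+h_2$ is a constant multiple of $g$.

By finite dimensionality, there is a finite set $Z\ni0$ of zeros of $g$ such that every polynomial of degree at most two vanishing on $Z$ is a multiple of $g$. In particular, polynomials of degree at most two are determined by their values on $Z\cup\{y\}$.

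**Part III: two copies.** Consider two disjoint copies of $H$, with feature vector $\xi=(x,x')$, and normalize all score tuples by $f_1=0$. Let $\mathcal F$ be the closed set of tuples whose quadratic parts lie in $C$ on both copies. Put

$$f^{z,z'}_c(\xi)=-\tfrac12x^\top A_cx-\tfrac12x'^\top A_cx'+\mathbf I_{[c=K]}\big(zg(x)+z'g(x')\big).$$

This tuple lies in $\mathcal F$ exactly when $A(z),A(z')\in C$. For $W\ge1$, let $P_W(c\mid\xi,f)$ be (2) with $f_K$ replaced by $f_K-\ln W$. Since intercepts are free, this only reparameterizes the model.

We first allow real multiplicities $n(\xi,c)$. At the points of $(Z\times\{0\})\cup(\{0\}\times Z)$, let

$$n(\xi,c)=W^2P_W(c\mid\xi,f^{0,0}).$$

At the three *test points* $(y,0)$, $(0,y)$ and $(y,y)$, let

$$n(\xi,c)=W\exp\big(f^{0,0}_c(\xi)-f^{0,0}_K(\xi)\big)\quad(c<K),\qquad n(\xi,K)=\nu_\xi,$$

where $\nu_\xi$ equals $e-1$, $e-1$ and $(e^2-1)/2$, respectively. Write $n(\xi)=\sum_cn(\xi,c)$. Up to a constant independent of $f$, the negative log-likelihood is

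$$\Lambda_W(f)=\sum_{\xi,c}n(\xi,c)\,\big(r_{\xi c}-1-\ln r_{\xi c}\big),\qquad r_{\xi c}=\frac{n(\xi)P_W(c\mid\xi,f)}{n(\xi,c)}. \tag{6}$$

Every term is non-negative.

Take any sequence of pairs $(W,f)$ with $W\to\infty$ and $\Lambda_W(f)$ bounded. All multiplicities other than the three $\nu_\xi$ tend to infinity, so the corresponding $r_{\xi c}$ tend to 1. The three exceptional ratios stay in a compact subset of $(0,\infty)$. Moreover,

$$r_{\xi c}/r_{\xi1}=\exp\big(f_c(\xi)-f_c^{0,0}(\xi)\big),$$

with an extra factor $1/\nu_\xi$ on the right in the exceptional cases. So the values of $f-f^{0,0}$ at the data points tend to zero, apart from three that stay bounded. Now $f_c(x,x')=f_c(x,0)+f_c(0,x')-f_c(0,0)$. By Part II, a subsequence therefore converges to some $f^{z,z'}$.

Along this subsequence, $r_{\xi K}\to e^\sigma/\nu_\xi$ at the test points, with $\sigma=z$, $z'$ and $z+z'$, respectively. The sum of the three exceptional terms of (6) thus tends to $\kappa_0+\Phi(z,z')$, where $\kappa_0$ is an absolute constant and

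$$\Phi(z,z')=\chi(z)+\chi(z')+\psi(z+z'),$$
$$\chi(z)=e^z-1-(e-1)z,\qquad\psi(\sigma)=e^\sigma-1-\tfrac12(e^2-1)\sigma.$$

Hence $\liminf\Lambda_W(f)\ge\kappa_0+\Phi(z,z')$ along the subsequence. For the fixed tuple $f^{z,z'}$, every non-exceptional term of (6) either vanishes or has multiplicity $O(W)$ and ratio $1+O(1/W)$. Thus $\Lambda_W(f^{z,z'})\to\kappa_0+\Phi(z,z')$.

The functions $\chi$ and $\psi$ are convex, with $\chi(0)=\chi(1)=\psi(0)=\psi(2)=0$ and $\psi(1)=-\kappa$, where $\kappa=(e-1)^2/2$. So $\Phi\ge0$ if $z,z'\le0$ or $z,z'\ge1$. If $z\le0$ and $z'\ge1$, then $\chi'(1)=1$ and $-1<\psi'(1)<0$ give

$$\Phi(z,z')\ge(z'-1)-\kappa+\psi'(1)(z+z'-1)\ge-\kappa.$$

Say that the first copy is *high* under $f$ if $f_K(y,0)-f_K^{0,0}(y,0)>\frac12$, and define this likewise for the second copy. Let $\operatorname{cut}(f)$ be 1 if exactly one copy is high, and 0 otherwise. For each $\eta>0$ and all large $W$, we have

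$$\begin{aligned}\Lambda_W(f)&\ge\kappa_0-\kappa\operatorname{cut}(f)-\eta&&\text{for all }f\in\mathcal F,\\ \Lambda_W(f^{z,z'})&\le\kappa_0-\kappa\,\mathbf I_{[z\ne z']}+\eta&&\text{for }z,z'\in\{0,1\}.\end{aligned} \tag{7}$$

The second line follows from the limit just computed. A sequence violating the first line would have a subsequence converging to some $f^{z,z'}\in\mathcal F$. By (5), $z,z'\notin(0,1)$, so $\operatorname{cut}(f)$ would eventually equal $\operatorname{cut}(f^{z,z'})$. This contradicts the bounds on $\Phi$.

**Part IV: the reduction.** Fix $\eta=\kappa\varepsilon_0/8$ and a $W$ satisfying (7). The function $\Lambda_W$ is convex. Its sublevel sets are bounded, because a bound on (6) bounds all $\ln r_{\xi c}$. Choose a ball centred at $f^{0,0}$, containing the four tuples in the second line of (7), on whose boundary $\Lambda_W>\kappa_0+3\eta$.

Replace the data points and multiplicities by rational ones, so close that the log-likelihood changes by less than $\eta$ on this ball. By convexity, the new loss exceeds $\kappa_0$ outside the ball. So (7) holds for the new loss with $2\eta$ in place of $\eta$. Multiplying by a common denominator $Q$ of the multiplicities gives a fixed data set $D^\circ$, of size $N^\circ$ say.

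Given a graph with $\ell$ edges, take one copy of $H$ per vertex. For each edge, include $D^\circ$ in the coordinates of its two ends, with zeros elsewhere. This gives $N=N^\circ\ell$ data vectors.

Every classifier in the model restricts on each edge to a member of $\mathcal F$, and whether a copy is high does not depend on the edge. Conversely, each assignment of values in $\{0,1\}$ to the vertices gives a classifier in the closure of the model that restricts to the corresponding $f^{z,z'}$ on every edge. Summing (7) over the edges yields

$$\Big|\,Q^{-1}\sup_\theta CLL(D;\theta)-\kappa_1\ell-\kappa\cdot\text{(maximum cut)}\Big|\le2\eta\ell,$$

where the constant $\kappa_1$ does not depend on the graph. Take $\varepsilon=\eta Q/N^\circ$. An approximation of the supremum within $\varepsilon N$, together with fixed rational approximations of $\kappa$ and $\kappa_1$, then gives the maximum cut to within $\varepsilon_0\ell$. □

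### Proof of Theorem 3(i)

Let $\theta$ be a local maximum, and put

$$\Gamma_c=-\tfrac12\sum_i\big(\mathbf I_{[c^i=c]}-P(c\mid x^i,\theta)\big)\,x^i(x^i)^\top.$$

This is the gradient of the logistic log-likelihood with respect to $A_c$. Let $\Gamma_{jc}$ be its principal submatrix on $\mathrm{fa}(j)$, and regard $u_{jc}$ as a vector on $\mathrm{fa}(j)$. The derivatives in $a_c$ and $b_c$ vanish, and stationarity in $u_{jc}$ gives

$$\Gamma_{jc}u_{jc}=0. \tag{8}$$

If all $\Gamma_{jc}$ vanish, then $\theta$ maximizes the concave log-likelihood over all of $\mathcal M_L^G$, and we are done.

Otherwise, let $j$ be the first node in a topological order with $\Gamma_{jc}\ne0$ for some $c$. If $\Gamma_c$ vanished on $\mathrm{pa}(j)\times\mathrm{pa}(j)$, then (8) and the positivity of the $j$th entry of $u_{jc}$ would give $\Gamma_{jc}=0$. The diagonal entries of the parents, and the entries of adjacent parents, lie in earlier families and vanish. Hence $\Gamma_c[p,q]\ne0$ for two non-adjacent parents $p,q$. This settles the perfect case.

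In the other case, $\mathrm{pa}(j)=\{p,q\}$ and $K=2$. The matrix $\Gamma:=\Gamma_{j1}=-\Gamma_{j2}$ has a principal submatrix $\left(\begin{smallmatrix}0&\gamma\\\gamma&0\end{smallmatrix}\right)$ with $\gamma\ne0$. So $\Gamma$ is indefinite, and its kernel has dimension one. By (8), $u_{j1}=\alpha u$ and $u_{j2}=\beta u$ for some vector $u$ and some $\alpha,\beta>0$.

If $\alpha=\beta$, replace both vectors by a common nearby vector outside the kernel. The classifier is unchanged, so the new point is again a local maximum, with the same $\Gamma$. But it violates (8).

If $\alpha\ne\beta$, replace the vectors by $\alpha u+\epsilon\beta h$ and $\beta u+\epsilon\alpha h$. Then $\Omega_1-\Omega_2$ changes by $\epsilon^2(\beta^2-\alpha^2)hh^\top$, and the log-likelihood changes by

$$\epsilon^2(\beta^2-\alpha^2)\,h^\top\Gamma h+O(\epsilon^4).$$

Since $\Gamma$ is indefinite, this is positive for suitable $h$ and small $\epsilon$, again a contradiction. □

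### Proof of Theorem 3(ii)

For parameters $\theta$ near a fixed $\theta^*$, write

$$\delta=\max_{c,c'}\big\|(\Omega_c-\Omega_{c'})-(\Omega^*_c-\Omega^*_{c'})\big\|.$$

**Lemma 3.** Let $\theta^*$ have $a_c=0$, $b_c=0$ and integer matrices $\Omega^*_c$. Let $J$ be a rational linear functional on $L(G)^K$ that vanishes on all tuples $(T,\dots,T)$. Suppose that

(a) $J(\Omega-\Omega^*)=O(\delta^2)$ for $\theta$ near $\theta^*$, and

(b) for some $B$ with $J(B)>0$, all tuples $\Omega^*+\epsilon B$ with $\epsilon>0$ lie in the closure of $S(G)$.

Then for some data, the conditional likelihood has a local, non-global maximum.

*Proof.* Multiply $\Omega^*$ by $2\ln2$, which preserves (a) and (b). The probabilities $P(c\mid x,\theta^*)$ are now rational on the grid $\{-1,0,1\}^M$. Each coefficient of a quadratic polynomial is a rational combination of its values on this grid. After a positive rescaling of $J$, we can therefore write $J(A)=\sum_{x,c}\nu(x,c)f_c(x)$ for all scores (2), with integers $\nu(x,c)$ satisfying $\sum_c\nu(x,c)=0$.

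Include each pair $(c,x)$ in the data $WP(c\mid x,\theta^*)+\nu(x,c)$ times, where $W$ is a large multiple of all denominators. The log-likelihood of $f$ then exceeds that of $\theta^*$ by

$$J(A-\Omega^*)-W\sum_x\mathrm{KL}\big(P(\cdot\mid x,\theta^*)\,\|\,P(\cdot\mid x,f)\big).$$

As a function of the score differences $f_c-f_1$, the sum has a non-degenerate minimum, equal to zero, at $\theta^*$. It is thus locally at least a constant times $\delta^2$. By (a), $\theta^*$ is a local maximum for large $W$. At $\Omega^*+\epsilon B$ the excess is $\epsilon J(B)-O(\epsilon^2)$, which is positive for small $\epsilon$. By (b) and continuity, the maximum is not global. □

In both constructions below, $u_{jc}=\mathbf e_j$ at $\theta^*$ for every root $j$.

*Two classes.* Take roots $1,2,3$ with common child 4, and let $u_{41}=\mathbf e_3+\mathbf e_4$ and $u_{42}=2\mathbf e_4$. In the notation of (4), at $\theta^*$ we have $d=-3$, $s=v=(0,0,1)$ and all $m_{pq}=0$.

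Near $\theta^*$, the quantities $s_1,s_2,\rho_{13},\rho_{23}$ are $O(\delta)$, while $v_3$ is close to 1. Thus (4) gives $v_1,v_2=O(\delta)$, and then

$$d\,m_{12}=s_1s_2-\lambda_1\lambda_2v_1v_2=O(\delta^2).$$

This is (a) for $J(A)=A_1[1,2]-A_2[1,2]$.

For (b), add $\epsilon$ to the entries $[1,2]$ and $[2,1]$ of $\Omega_1^*$. Then $\rho_{12}=3\epsilon$ and $\rho_{13}=\rho_{23}=0$, so (4) has a solution with $v_3=0$. The roots form a perfect graph, so the tuple lies in $S(G)$ by Lemma 1(ii) and Proposition 1.

*Three or more classes.* Take the arcs $1\to3$, $2\to3$, $3\to5$ and $4\to5$. Let

$$u_{3c}=\mathbf e_1+\mathbf e_2+\mathbf e_3,\qquad u_{5c}=\tau_c\mathbf e_3+\mathbf e_5,\qquad(\tau_c)=(-1,1,0,\dots,0).$$

For $\theta$ near $\theta^*$, put $\lambda_c=\Omega_c[5,5]$, $r_c=\Omega_c[3,5]$ and $s_c=\Omega_c[4,5]$. By the definition of $\delta$,

$$\lambda_c=\lambda_3+O(\delta),\qquad r_c=r_3+\tau_c+O(\delta),\qquad s_c=s_3+O(\delta).$$

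By (1),

$$\Omega_c[3,4]=\frac{r_cs_c}{\lambda_c},\qquad\Omega_c[3,3]=\frac{r_c^2}{\lambda_c}+\frac{\Omega_c[1,3]\,\Omega_c[2,3]}{\Omega_c[1,2]}.$$

The last fraction differs between classes by $O(\delta)$. Also $\Omega_c[3,3]-\Omega_3[3,3]=1+O(\delta)$ for $c=1,2$. Hence $(1\pm2r_3)/\lambda_3=1+O(\delta)$ for both signs. It follows that $r_3=O(\delta)$ and $\lambda_3=1+O(\delta)$, and so $r_c/\lambda_c=\tau_c+O(\delta)$.

The difference $\Omega_2[3,4]-\Omega_1[3,4]$ is therefore $2s_3+O(\delta)$. It is also $O(\delta)$, so all $s_c$ are $O(\delta)$. Consequently

$$\Omega_c[3,4]-\tau_c\Omega_c[4,5]=(r_c/\lambda_c-\tau_c)\,s_c=O(\delta^2).$$

Adding these relations for $c=1,2,3$ with weights $1,1,-2$ gives (a) for

$$J(A)=A_1[3,4]+A_2[3,4]-2A_3[3,4]+A_1[4,5]-A_2[4,5].$$

For (b), add $\epsilon$ to the entries $[3,4]$ and $[4,3]$ of $\Omega_1^*$. The components $3,\dots,K$ of the resulting tuple are equal. Applying Theorem 1 with three classes and duplicating the third class shows that the tuple lies in the closure of $S(G)$. □
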